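# Factoring Linear Quaternion Matrix Operators into Nested Transposes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a field, a composition of maps $X\mapsto AXB$ and $X\mapsto CX^TD$ is again one such map. We show that over the quaternions these compositions, which we call nested products, give every real linear operator on $\mathbb H^{n\times n}$, provided that larger intermediate matrices are allowed. Let $n\ge2$. With coefficients of unrestricted size, $k$ transposes produce exactly the sums of $4^k$ terms $AXB$ ($k$ even) or $AX^HB$ ($k$ odd), and the worst case takes exactly $\lceil\log_2n\rceil+1$ transposes. With $n\times n$ coefficients, an operator is a nested product if and only if it has positive determinant or real nullity at least $4n$, and the worst case takes $\Theta(n^2)$ transposes. With coefficients of size at most $N$, where $N>n$, the worst case takes $\Theta(n^4/N^2+\log n)$. Moreover, the maps $X\mapsto PX^TQ$, with $P,Q$ generalized reflection matrices, generate $SO(4n^2)$ with diameter $\Theta(n^2)$. As a consequence, if $(P,Q)\ne\pm(I,I)$ and all matrices are $n\times n$, the least-norm $(P,Q)$-reflexive least squares solution of $\sum A_lXB_l+\sum C_sX^TD_s=F$ is a single nested product in $F$ with $n\times n$ coefficients.

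## 1. Introduction and Notations

Linear matrix equations that contain the transpose of the unknown have been studied extensively, and much of their theory rests on the rule $(AXB)^T=B^TX^TA^T$. For example, Zhou et al. [1] related the complex equation $X=AX^TB+C$ to a standard Stein equation. De Terán et al. [2] reduced nonsingular complex systems of two-term equations with square coefficients to periodic systems with at most one transpose. Over the quaternion algebra $\mathbb H$, Dmytryshyn et al. [3] obtained solvability criteria for systems in which the transpose is combined with an entrywise anti-automorphism, which restores the rule.

A matrix $P$ is a *generalized reflection matrix* if $P=P^H=P^{-1}$. Given two such matrices, $X$ is *$(P,Q)$-reflexive* if $X=PXQ$. Li and Wang [4] gave a finite iterative method for the $(P,Q)$-reflexive solutions of the quaternion equation

$$\sum_{l=1}^uA_lXB_l+\sum_{s=1}^vC_sX^TD_s=F.\tag{1}$$

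Here $X^T$ is the plain transpose, for which the rule fails [5]. For instance, $\left[\begin{smallmatrix}1&\mathbf j\\ \mathbf i&\mathbf k\end{smallmatrix}\right]$ has rank one, while its transpose is invertible.

This failure means that the terms of (1) no longer collapse when they are substituted into one another. As far as we know, it has not been asked what such substitutions generate, or whether the summation signs in (1) are needed at all. We call a map of the form

$$X\longmapsto A_k\Bigl(\cdots\bigl(A_1(A_0XB_0)^TB_1\bigr)^T\cdots\Bigr)^TB_k\tag{2}$$

a *nested product*. Its *length* is the number $k$ of transposes. Its *width* is the largest number of rows or columns of any coefficient. We consider the following two problems for a real linear operator $L$ on $\mathbb H^{n\times n}$, such as the left side of (1) with $n\times n$ coefficients.

**Problem 1.** Decide whether $L$ is a nested product, and find its least length $\ell(L)$.

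**Problem 2.** Given $N\ge n$, decide whether $L$ is a nested product of width at most $N$, and determine how large its least length $\ell_N(L)$ can be. Do the same when all coefficients must be generalized reflection matrices.

Problem 1 is solved exactly in Theorem 8. For Problem 2, Theorems 15, 16, and 18 give exact existence criteria and the worst-case lengths up to absolute constant factors.

The closest earlier work comes from group theory and quantum computation. The generation statement in Theorem 16, without a bound on the length, can also be deduced from Dynkin's classification of maximal subgroups [6]. Brylinski and Brylinski [7] proved an analogous statement for quantum gates. Extending work of Shende et al. [8], Chen and Yu [9] factored every unitary operator on $\mathbb C^n\otimes\mathbb C^n$ into $4n-5$ controlled gates. They also gave a factorization with $O(n^3)$ elementary nonlocal gates. We use a real version of their first result and reach the optimal order $n^2$ with one fixed map, the quaternion transpose. The idea that the logarithm of a rank measures the interaction between two tensor factors is familiar from communication complexity [10]. Optimal trade-offs between depth and auxiliary space are known for quantum circuits [11], in a model where local operations are not free.

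Throughout, $n\ge2$ and $(e_0,e_1,e_2,e_3)=(1,\mathbf i,\mathbf j,\mathbf k)$. We use the real inner product $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(Y^HX)$. *Coordinates* refer to the orthonormal basis $e_\alpha E_{ab}$, where the $E_{ab}$ are the matrix units. The space of real linear operators on $\mathbb H^{n\times n}$ is denoted by $\mathcal E_n$; it has dimension $16n^4$. Determinants, nullities, and dimensions are taken over $\mathbb R$. We write

$$\mu_{A,B}(X)=AXB,\qquad\tau(X)=X^T,\qquad\eta(X)=X^H,\qquad X^{[k]}=\eta^k(X).$$

The sum of the diagonal blocks of a block matrix $Z$ is denoted by $\operatorname{btr}Z$. All constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

## 2. Preliminaries

This section collects the facts used in the constructions and in the lower bounds.

Checking on $q=e_0,\dots,e_3$ gives the classical identities

$$\sum_{\gamma=0}^3e_\gamma q\bar e_\gamma=\sum_{\gamma=0}^3\bar e_\gamma qe_\gamma=4\operatorname{Re}q,\qquad\bar q=-\frac12\sum_{\gamma=0}^3e_\gamma qe_\gamma.\tag{3}$$

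Hence every quaternion matrix $Y$ satisfies

$$Y^T=-\frac12\sum_{\gamma=0}^3e_\gamma Y^He_\gamma.\tag{4}$$

A nested product is called *unitary* if all its coefficients are unitary $n\times n$ matrices.

**Lemma 3.** *A composition of nested products of width at most $N$ is a nested product of width at most $N$, and the lengths add. If $L$ is a nested product, then so are its adjoint $L^*$ and $\eta L\eta$, with the same length and width. These operations preserve unitary nested products.*

*Proof.* Use $\mu_{A,B}\mu_{C,D}=\mu_{AC,DB}$, $\mu_{A,B}^*=\mu_{A^H,B^H}$, $\tau^*=\tau$, $\eta\mu_{A,B}\eta=\mu_{B^H,A^H}$, and $\eta\tau\eta=\tau$. $\square$

The next lemma is standard. The number $r(L)$ in it is the quaternion analogue of the Sylvester index [12].

**Lemma 4.** *The map $A\otimes B\mapsto\mu_{A,B}$ is a linear isomorphism from $\mathbb H^{n\times n}\otimes_{\mathbb R}\mathbb H^{n\times n}$ onto $\mathcal E_n$. Thus the least number $r(L)$ of terms in a representation $L(X)=\sum A_lXB_l$ is the rank of the real $4n^2\times4n^2$ coefficient matrix of the corresponding tensor.*

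*Proof.* By (3),

$$\operatorname{Re}(\bar e_\alpha x_{ab})\,e_\beta E_{cd}=\frac14\sum_\gamma(e_\beta e_\gamma\bar e_\alpha E_{ca})X(E_{bd}\bar e_\gamma).$$

These operators span $\mathcal E_n$, and both spaces have dimension $16n^4$. $\square$

In particular, $r(L)\le4n^2$, with equality for almost all $L$. For $s\le4n^2$, the operators with $r(L)=s$ form a manifold of dimension $s(8n^2-s)$.

**Lemma 5.** *The operators $L\in\mathcal E_n$ with $\ell_N(L)\le k$ form a semialgebraic set of dimension at most $8N^2(k+1)$.*

*Proof.* For each of the finitely many choices of length and sizes, (2) depends polynomially on at most $2(k+1)\cdot4N^2$ real parameters. $\square$

Finally, we recall the Cartan decomposition. Matrix versions of the three cases that we need are given in [14, Sections 4.2 and 4.4].

**Lemma 6** (see [13, Chapters V and X]). *Let $G$ be a compact connected Lie group with an involutive automorphism $\sigma$. Let $K$ be the identity component of its fixed group, and let $\mathfrak a$ be a maximal abelian subspace of the $(-1)$-eigenspace of $d\sigma$. Then $G=K\exp(\mathfrak a)K$. The dimension of $\mathfrak a$ is $n$ for $(G,K)=(SO(4n),U(2n))$ and for $(U(2n),Sp(n))$. It is $\min(p,q)$ for $(SO(p+q),SO(p)\times SO(q))$.*

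## 3. An Exact Formula for Problem 1

We first show that one transpose can make four copies of a matrix. We then determine all nested products of a given length.

**Lemma 7.** *The map $X\mapsto I_4\otimes X^H$ on $\mathbb H^{m\times m}$ is a nested product of length $1$ and width $4m$.*

*Proof.* Let $Y$ be the $4\times4$ block matrix with blocks $Y_{\alpha\beta}=e_\alpha Xe_\beta$. Then $Y=A_0XB_0$, where $A_0$ is the block column and $B_0$ the block row formed by $e_0I,\dots,e_3I$. By (4), the $(\beta,\alpha)$ block of $Y^T$ is

$$(e_\alpha Xe_\beta)^T=-\frac12\sum_\gamma e_\gamma\bar e_\beta\,X^H\,\bar e_\alpha e_\gamma.$$

Thus $Y^T=-\frac12M_1(I_4\otimes X^H)M_2$, where $(M_1)_{\beta\gamma}=e_\gamma\bar e_\beta I$ and $(M_2)_{\gamma\alpha}=\bar e_\alpha e_\gamma I$. By (3),

$$(M_1M_1^H)_{\beta\beta'}=\sum_\gamma e_\gamma\bar e_\beta e_{\beta'}\bar e_\gamma I=4\delta_{\beta\beta'}I,\qquad(M_2^HM_2)_{\alpha\alpha'}=\sum_\gamma\bar e_\gamma e_\alpha\bar e_{\alpha'}e_\gamma I=4\delta_{\alpha\alpha'}I.$$

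So $M_1$ and $M_2$ are invertible, and $I_4\otimes X^H=-2M_1^{-1}(A_0XB_0)^TM_2^{-1}$. $\square$

**Theorem 8.** *For $L\in\mathcal E_n$ and $k\ge0$, the following statements are equivalent.*

1. *$L$ is a nested product of length $k$.*
2. *$L(X)=\sum_{l=1}^{4^k}A_lX^{[k]}B_l$ for some $A_l,B_l\in\mathbb H^{n\times n}$.*
3. *$L$ is a nested product of length $k$ and width at most $4^{\lceil k/2\rceil}n$.*

*Consequently, every $L\in\mathcal E_n$ is a nested product, and*

$$\ell(L)=\min\{k\ge0:\ r(L\eta^k)\le4^k\}.\tag{5}$$

*Proof.* If $Y$ is a sum of $4^s$ terms $AX^{[s]}B$, then (4) writes $CY^TD$ as a sum of $4^{s+1}$ terms $A'X^{[s+1]}B'$. By induction, statement 1 implies statement 2. Clearly statement 3 implies statement 1.

Assume statement 2, and put $a=\lceil k/2\rceil$ and $b=\lfloor k/2\rfloor$. Since $k+b\equiv a\pmod2$, we can index the $4^k$ terms by pairs and write

$$L(X)^{[b]}=\sum_{\beta=1}^{4^b}\sum_{\alpha=1}^{4^a}\mathcal A_{\beta\alpha}X^{[a]}\mathcal B_{\alpha\beta}=\operatorname{btr}\bigl(\mathcal A\,(I_{4^a}\otimes X^{[a]})\,\mathcal B\bigr).\tag{6}$$

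Here $\mathcal A$ and $\mathcal B$ are block matrices with $n\times n$ blocks. By repeated use of Lemma 7, the map $K_s(X)=I_{4^s}\otimes X^{[s]}$ is a nested product of length $s$ and width $4^sn$. By Lemma 3, so is its adjoint $K_s^*(Z)=(\operatorname{btr}Z)^{[s]}$. Equation (6) says that $L=K_b^*\mu_{\mathcal A,\mathcal B}K_a$, which proves statement 3.

The last assertion follows from Lemma 4. $\square$

**Corollary 9.** *(1) Every $L\in\mathcal E_n$ is a nested product of length $\lceil\log_2n\rceil+1$ and width less than $8n^2$. For almost every $L$, no shorter nested product exists, whatever its width.*

*(2) The operator $X\mapsto X+X^T$ has least length $2\lceil\log_4n\rceil$.*

*Proof.* Put $d=\lceil\log_2n\rceil$. The least $k$ with $4^k\ge4n^2$ is $d+1$, and $4^{\lceil(d+1)/2\rceil}n\le2^{d+2}n<8n^2$. Almost every $L$ has $r(L)=r(L\eta)=4n^2$. This proves part (1).

Let $L(X)=X+X^T$. Since $X^T=\sum_{a,b}E_{ab}XE_{ab}$, the coefficient matrix of $L$ is $J\oplus0\oplus0\oplus0$, where $J=I_{n^2}+\operatorname{vec}(I)\operatorname{vec}(I)^T$ is positive definite. Also $L\eta(X)=\overline{L(X)}$, so by (3) the coefficient matrix of $L\eta$ is $-\frac12(J\oplus J\oplus J\oplus J)$. Hence $r(L)=n^2$ and $r(L\eta)=4n^2$. The possible lengths are therefore the even $k\ge d$ and the odd $k\ge d+1$. The least of them is $2\lceil d/2\rceil=2\lceil\log_4n\rceil$. $\square$

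*Remark 10.* Take $k=2$ in Theorem 8. Bordering a matrix with zeros and extracting a submatrix have length $0$. Hence any sum of at most $16$ terms $Z\mapsto AZB$, acting between square matrices of orders at most $m$, is a nested product of length $2$ and width at most $4m$.

## 4. The Solution of Problem 2

We begin with width $n$, where there is no room for the copies in Lemma 7. We construct the special orthogonal operators first and the general ones afterwards. Larger widths are treated at the end of the section.

Identify $\mathbb H^n$ with $\mathbb R^{4n}$. For $g\in SO(4n)$, let $\hat g\in\mathcal E_n$ apply $g$ to every column. Let $g^{(b)}$ apply $g$ to column $b$ and fix the other columns. A *column operator* is a product $g_1^{(1)}\cdots g_n^{(n)}$ with all $g_b\in SO(4n)$. A *row operator* is defined in the same way with rows. Thus the row operators are the maps $\eta C\eta$ with $C$ a column operator.

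**Lemma 11.** *For every $g\in SO(4n)$, the operator $\hat g$ is a unitary nested product of length $6$.*

*Proof.* For $x\in\mathbb H^n$, put

$$R_qx=xq,\qquad\lambda(U)x=Ux,\qquad\rho(\Lambda)x=(x^T\Lambda)^T,$$

where $U$ is unitary and $\Lambda$ is diagonal and unitary. Below, $D$ ranges over the real diagonal $n\times n$ matrices.

Conjugation by $R_{\mathbf i}$ is an involutive automorphism of $SO(4n)$ with fixed group $K\cong U(2n)$. The maps $x\mapsto Dx\mathbf j$ are skew-symmetric, commute with each other, and anticommute with $R_{\mathbf i}$. They form a space of dimension $n$, which can therefore serve as $\mathfrak a$ in Lemma 6. Their exponentials have the form $\rho(\Lambda)$. Hence $g=h_1\rho(\Lambda_2)h_2$ with $h_1,h_2\in K$.

Conjugation by $R_{\mathbf j}$ is an involutive automorphism of $K$. Its fixed group consists of the isometries that commute with all $R_q$, that is, of the maps $\lambda(U)$ with $U\in Sp(n)$. This time the maps $x\mapsto Dx\mathbf i$ serve as $\mathfrak a$. Applying Lemma 6 to $h_1$ and $h_2$ gives

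$$g=\lambda(U_1)\rho(\Lambda_1)\lambda(U_2)\rho(\Lambda_2)\lambda(U_3)\rho(\Lambda_3)\lambda(U_4).\tag{7}$$

Acting on all columns, $\lambda(U)$ is $X\mapsto UX$, of length $0$, and $\rho(\Lambda)$ is $X\mapsto(X^T\Lambda)^T$, of length $2$. $\square$

**Lemma 12.** *Each $g^{(b)}$ is a unitary nested product of length at most $22$. Each column operator and each row operator is a unitary nested product of length at most $16n+6$.*

*Proof.* The map $c(x)=\mathbf jx\mathbf j^{-1}$ is an orthogonal involution of $\mathbb H^n$ whose two eigenspaces have dimension $2n$. Let $\Delta$ be diagonal, with $\mathbf j$ in position $b$ and $1$ elsewhere. Then

$$c^{(b)}(X)=(\Delta X^T)^T\Delta^{-1},$$

which has length $2$.

Every $g\in SO(4n)$ is an orthogonal sum of $2n$ plane rotations, and each plane rotation is a product of two line reflections. So $g$ is a product of two orthogonal involutions whose eigenspaces have dimension $2n$. Each of these is conjugate to $c$ in $O(4n)$. It is also conjugate to $c$ in $SO(4n)$, because $c$ commutes with a coordinate sign change. Thus $g=h_1ch_1^{-1}h_2ch_2^{-1}$ with $h_1,h_2\in SO(4n)$, and

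$$g^{(b)}=\hat h_1\,c^{(b)}\,\widehat{h_1^{-1}h_2}\,c^{(b)}\,\hat h_2^{-1}.\tag{8}$$

Indeed, the factors cancel on every column other than $b$. By Lemma 11, (8) has length $3\cdot6+2\cdot2=22$.

In a product of $n$ expressions (8), adjacent factors with hats merge. There remain $2n+1$ such factors and $2n$ factors $c^{(b)}$, of total length $16n+6$. The assertion for row operators follows from Lemma 3. $\square$

The recursion in the next proof is a real version of the one in [8] and [9, Theorem 4].

**Lemma 13.** *Every $G\in SO(4n^2)$ is a unitary nested product of length at most $(4n-5)(16n+6)$.*

*Proof.* For a set $S$ of column indices, let $SO_S$ be the group of special orthogonal operators that fix every matrix whose columns in $S$ are zero. We claim that if $1\le|S|\le2^d$, then every $G\in SO_S$ is an alternating product

$$G=C_1R_1C_2\cdots R_{2^d-1}C_{2^d}\tag{9}$$

of column operators $C_i\in SO_S$ and row operators $R_i\in SO_S$.

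If $|S|=1$, then $G$ is a column operator, and the other factors can be identities. Otherwise split $S$ into $S_1$ and $S_2$ with $1\le|S_2|\le|S_1|\le2^{d-1}$. Match the columns of $S_2$ with distinct columns of $S_1$, and pair corresponding coordinates of matched columns. This gives $4n|S_2|$ mutually orthogonal planes. Their infinitesimal rotations serve as $\mathfrak a$ in the third case of Lemma 6. Therefore

$$G=G_1G_2\,R\,G_3G_4,\qquad G_1,G_3\in SO_{S_1},\quad G_2,G_4\in SO_{S_2},$$

where $R$ is a product of rotations in these planes. Each plane lies within one row, so $R$ is a row operator.

By induction, $G_1$ and $G_2$ have the form (9) with $d-1$ in place of $d$. The groups $SO_{S_1}$ and $SO_{S_2}$ commute, so multiplying corresponding factors puts $G_1G_2$ in the same form. The same holds for $G_3G_4$, and the claim follows.

Now take $S=\{1,\dots,n\}$ and $d=\lceil\log_2n\rceil$. Since $2^d\le2n-2$, the product (9) has at most $4n-5$ factors. Apply Lemma 12. $\square$

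**Lemma 14.** *An operator that multiplies each coordinate by its own positive number is a nested product of width $n$ and length at most $308n$.*

*Proof.* It suffices to treat one column $b$ with length $308$. Label its coordinates by $(a,\alpha)$, where $1\le a\le n$ and $0\le\alpha\le3$, and let $\varepsilon_{a,\alpha}$ be the standard basis of $\mathbb R^{4n}$. For $\xi\in\mathbb R^{4n}$, let $D(\xi)$ multiply coordinate $(a,\alpha)$ of column $b$ by $\exp(\xi_{a,\alpha})$ and fix the other columns. Then $D(\xi+\xi')=D(\xi)D(\xi')$. If all entries of $\xi$ are equal, $D(\xi)$ has length $0$.

Fix $\alpha\ne\beta$. The planes with coordinates $(a,\alpha)$ and $(a+1,\beta)$, for $1\le a<n$, are mutually orthogonal. Let $w\in SO(4n)$ rotate each of them through a right angle and fix the remaining coordinates. For real $d_1,\dots,d_n$, put $\delta(X)=\operatorname{diag}(\exp d_1,\dots,\exp d_n)X$. Conjugation by $w^{(b)}$ exchanges the two multipliers in each plane of column $b$. Hence

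$$w^{(b)}\delta\,(w^{(b)})^{-1}\delta^{-1}=D\Bigl(\sum_{a=1}^{n-1}(d_{a+1}-d_a)(\varepsilon_{a,\alpha}-\varepsilon_{a+1,\beta})\Bigr).\tag{10}$$

This operator has length at most $44$, and the differences $d_{a+1}-d_a$ are arbitrary.

Let $(\alpha,\beta)$ run through the seven pairs

$$(0,1),\ (0,2),\ (0,3),\ (1,0),\ (2,0),\ (3,0),\ (1,2).$$

The edges joining $(a,\alpha)$ to $(a+1,\beta)$ then form a connected graph on all $4n$ labels. So the vectors $\varepsilon_{a,\alpha}-\varepsilon_{a+1,\beta}$ span the vectors whose entries sum to zero. Thus every $D(\xi)$ is a product of seven operators (10) and one operator of length $0$. $\square$

**Theorem 15.** *An operator $L\in\mathcal E_n$ is a nested product of width $n$ if and only if*

$$\det L>0\qquad\text{or}\qquad\dim\ker L\ge4n.\tag{11}$$

*In that case $\ell_n(L)\le128n^2+228n$. Almost every $L$ with positive determinant has $\ell_n(L)\ge2n^2-1$.*

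*Proof.* In a nested product of width $n$, we may border all coefficients with zeros to make them $n\times n$. The map $\tau$ interchanges $4\binom n2$ pairs of coordinates, so $\det\tau=1$. If $A$ and $B$ are invertible, then $\det\mu_{A,B}>0$, because $GL_n(\mathbb H)$ is connected. If $Az=0$ for a nonzero column $z$, then $\mu_{A,B}$ annihilates the $4n$-dimensional space $\{zy:y\in\mathbb H^{1\times n}\}$. A singular $B$ is treated in the same way. The nullity of a product is at least that of each factor, so (11) is necessary.

Conversely, assume (11), and write $\dim\ker L=4ns+j$ with $0\le j<4n$. Let $\Pi$ set to zero the first $s$ columns and the first $j$ coordinates of column $s+1$. The real singular value decomposition gives

$$L=O_1\Sigma\,\Pi\,O_2,$$

with $O_1,O_2$ orthogonal and $\Sigma$ as in Lemma 14.

We can arrange that $O_1,O_2\in SO(4n^2)$. If $\det L>0$, their determinants agree, and one coordinate sign change can be absorbed into both. If $L$ is singular, a sign change in a coordinate annihilated by $\Pi$ can be absorbed into either one separately.

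It remains to construct $\Pi$. The map $\Pi_s(X)=X\operatorname{diag}(0_s,I_{n-s})$ has length $0$, which settles the case $j=0$. If $j>0$, then $1\le s<n$ by (11). Pair each of the first $j$ coordinates of column $1$ with the same coordinate of column $s+1$, and let $W$ rotate these $j$ planes through a right angle. Then $W$ is a row operator, and

$$\Pi=\Pi_sW\Pi_1W^{-1}.$$

By Lemmas 12–14,

$$\ell_n(L)\le2(4n-5)(16n+6)+308n+2(16n+6)=128n^2+228n-48.$$

Finally, if $k<2n^2-1$, then $8n^2(k+1)<16n^4$. The lower bound follows from Lemma 5. $\square$

We now restrict the coefficients to generalized reflection matrices.

**Theorem 16.** *The compositions of the maps $T_{P,Q}(X)=PX^TQ$, where $P,Q\in\mathbb H^{n\times n}$ are generalized reflection matrices, form exactly the group $SO(4n^2)$. Every element of this group is a composition of at most $832n^2$ such maps, and almost every element needs at least $4n^2-1$.*

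*Proof.* Each $T_{P,Q}$ is an isometry, and it has positive determinant by Theorem 15.

For the converse, we check that every unitary $U\in\mathbb H^{n\times n}$ is a product of six generalized reflection matrices; see [15] for results of this kind. Up to unitary similarity, $U=\operatorname{diag}(z_1,\dots,z_n)$ with complex $z_a$ of modulus one [5]. For complex $z$ of modulus one,

$$\begin{bmatrix}z&0\\0&\bar z\end{bmatrix}=\begin{bmatrix}0&z\\\bar z&0\end{bmatrix}\begin{bmatrix}0&1\\1&0\end{bmatrix}$$

is a product of two generalized reflection matrices. Conjugating by $\operatorname{diag}(1,\mathbf j)$ shows that $\operatorname{diag}(z,z)$ is too. Moreover, $\operatorname{diag}(z_1,z_2)=\operatorname{diag}(y,y)\operatorname{diag}(z,\bar z)$, where $y^2=z_1z_2$ and $z=z_1/y$. Treating disjoint pairs simultaneously, we need four factors when $n$ is even. When $n$ is odd, two further factors first make the last diagonal entry $1$.

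It follows that $\mu_{U,V}$, for unitary $U$ and $V$, is a product of six maps $\mu_{P,Q}=T_{P,Q}T_{I,I}$. Also $\tau=T_{I,I}$. Hence a unitary nested product of length $k$ is a composition of at most $12(k+1)+k$ maps $T_{P,Q}$. By Lemma 13, at most $832n^2$ maps suffice.

The generalized reflection matrices form a finite union of Grassmannians of dimensions $4s(n-s)\le n^2$. So the compositions of at most $k$ maps $T_{P,Q}$ form a semialgebraic set of dimension at most $2kn^2$. Since $\dim SO(4n^2)=2n^2(4n^2-1)$, the lower bound follows. $\square$

Any nontrivial reflexivity constraint supplies the nullity $4n$ required in (11). This leads back to the setting of [4].

**Corollary 17.** *Let all matrices in (1) be $n\times n$, and let $P,Q$ be generalized reflection matrices with $(P,Q)\ne\pm(I,I)$. On the $(P,Q)$-reflexive matrices, the left side of (1) agrees with a nested product of width $n$ and length at most $128n^2+228n$. The map that sends $F$ to the least-norm $(P,Q)$-reflexive least squares solution of (1) is also such a nested product.*

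*Proof.* Let $L$ be the left side of (1), and let $\Gamma(X)=\frac12(X+PXQ)$ be the orthogonal projection onto the reflexive matrices. Denote by $p_\pm$ and $q_\pm$ the multiplicities of $\pm1$ in $P$ and $Q$. Diagonalizing $P$ and $Q$ gives

$$\dim\ker\Gamma=4(p_+q_-+p_-q_+).$$

If $p_+,p_-\ge1$, this is at least $4(q_-+q_+)=4n$. If $P=\pm I$, it equals $4nq_\mp$, and $q_\mp\ge1$ by assumption. Hence $L\Gamma$ and its Moore–Penrose inverse $(L\Gamma)^\dagger$ have nullity at least $4n$, and Theorem 15 applies to both.

The matrix $(L\Gamma)^\dagger F$ is orthogonal to $\ker L\Gamma\supseteq\ker\Gamma$, so it is reflexive. It is therefore the required solution. $\square$

The last theorem describes the passage from Theorem 15 to Corollary 9 as the width grows.

**Theorem 18.** *(1) Let $N\ge16n$ and $t=u+v\le4n^2$. Every left side $L$ of (1) with $n\times n$ coefficients satisfies*

$$\ell_N(L)=O\Bigl(\frac{tn^2}{N^2}+\log n\Bigr).\tag{12}$$

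*If $u,v\ge1$, this order is attained by some such $L$.*

*(2) For every $N>n$, each $L\in\mathcal E_n$ is a nested product of width at most $N$, and*

$$\max_{L\in\mathcal E_n}\ell_N(L)=\Theta\Bigl(\frac{n^4}{N^2}+\log n\Bigr).$$

*Proof.* We first prove (12). By a *step* we mean one application of Remark 10, which has length $2$.

We begin by producing $Z=\operatorname{diag}(X,X^T)$. Put $d=\lceil\log_2n\rceil$, border $X$ with zeros to order $2^d<2n$, and form $\operatorname{diag}(X,X)$ in one step. For $1\le s\le d$, put

$$F^s_{ab}=I_{2^{s-1}}\otimes E_{ab}\otimes I_{2^{d-s}},$$

where the $E_{ab}$ are the $2\times2$ matrix units. The map $Y\mapsto\sum_{a,b}F^s_{ab}YF^s_{ab}$ exchanges the $s$th binary digits of the row and column indices. Applying it to the second diagonal block while keeping the first takes five terms, hence one step. After $d$ such steps the second block is transposed. Deleting the borders gives $Z$. The width so far is at most $16n$.

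The matrix $L(X)$, bordered with zeros to order $2n$, is a sum of $t$ terms $AZB$. Let $m=2^h$ be the largest power of two with $m\le\min\{N/(16n),2n\}$. Form $Y=I_m\otimes Z$ by $h$ doubling steps. Divide the $t$ terms into $\lceil t/m^2\rceil$ groups of at most $m^2$ terms. As in (6), the sum of group $i$ is $\operatorname{btr}(\mathcal A_iY\mathcal B_i)$, where $\mathcal A_i$ and $\mathcal B_i$ consist of $m\times m$ blocks of order $2n$.

Starting from $S=0$, perform for each group the two-term step

$$\operatorname{diag}(Y,S)\longmapsto\operatorname{diag}(Y,\,S+\mathcal A_iY\mathcal B_i).$$

These matrices have order $4nm$, so the width is at most $16nm\le N$. Then extract $S$ and compute $\operatorname{btr}S$ by $h$ steps, each of which adds the two diagonal halves. The leading $n\times n$ block of the result is $L(X)$. The total length is

$$2(d+1)+4h+2\lceil t/m^2\rceil.$$

Since $m>\min\{N/(32n),n\}$ and $t\le4n^2$, we have $t/m^2\le1024\,tn^2/N^2+4$. Also $h\le\log_2(2n)$. This proves (12).

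Now let $u,v\ge1$ and $s=\max(u,v)$. The left sides of (1) include all $L$ with $r(L)=u$ and all $L$ with $r(L\tau)=v$. By Lemma 4, they contain a manifold of dimension $s(8n^2-s)\ge2tn^2$. By Lemma 5, one of them has $\ell_N(L)\ge tn^2/(4N^2)-1$. They also include $X\mapsto X+X^T$, whose length is at least $\log_2n$ by Corollary 9. The larger of these two bounds has the order in (12). This proves part (1).

In part (2), Lemma 5 and Corollary 9 give the lower bounds $2n^4/N^2-1$ and $\lceil\log_2n\rceil+1$. For $N\ge16n$, the upper bound follows from Lemma 4 and part (1), with $u=4n^2$ and $v=0$.

For $n<N<16n$, extend $L$ to $\mathbb H^{(n+1)\times(n+1)}$ by applying it to the leading block and setting the last row and column to zero. The extension has nullity at least $4(2n+1)\ge4(n+1)$. By Theorem 15, $\ell_N(L)=O(n^2)$, which is $O(n^4/N^2)$ in this range. $\square$

## 5. Examples

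Three examples show how the criteria behave.

*Example 19.* Every Sylvester operator $X\mapsto AX+XB$ is a nested product of length $2$ and width at most $4n$, by Remark 10. For $X\mapsto AX+X^TB$ there is no bound independent of $n$, whatever the width. Already $A=B=I$ requires $2\lceil\log_4n\rceil$ transposes.

*Example 20.* Entrywise conjugation changes the signs of $3n^2$ coordinates, so $\det\eta=(-1)^n$. For even $n$, Theorem 16 shows that $X\mapsto X^H$ is a composition of maps $X\mapsto PX^TQ$. For odd $n$, it is not a nested product of width $n$ with any coefficients. At width $4n$, one transpose suffices for every $n$, by Lemma 7.

*Example 21.* For real $c$, the operator $X\mapsto X-cE_{11}XE_{11}$ multiplies one entry by $1-c$. Its determinant is $(1-c)^4$, so it is a nested product of width $n$ whenever $c\ne1$. For $c=1$ its nullity is $4<4n$. Thus deleting a single entry is impossible at width $n$, although it is possible at width $n+1$.

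## 6. Conclusions

Over the quaternions, the sums in (1) can always be replaced by nested transposes. For operators on $\mathbb H^{n\times n}$ with $n\ge2$, formula (5) gives the exact number of transposes when the width is unrestricted. Condition (11) describes exactly the operators that need no extra width, and any nontrivial $(P,Q)$-reflexive constraint ensures it. The worst-case length has been determined up to a constant factor for every width, and also for generalized reflection coefficients.

These results concern the form of the operators and do not by themselves give a faster solver for (1). We have not determined the best constants in Theorems 15 and 16, nor whether the bound (12) for few terms remains valid for $n<N<16n$.
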